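# A Short Convergence Proof for the Spectral Bundle Method for Sparse Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse semidefinite programs (SDPs) can be solved by a spectral bundle method due to Mojtahedi, Liao, and Zheng. Their main theorem bounds the cost gap, both infeasibilities, and the duality gap after $\mathcal O(1/\epsilon^3)$ iterations, or $\mathcal O(1/\epsilon)$ under strict complementarity. Its proof relies on the complexity theory of proximal bundle methods and on Sturm's error bound. In this paper, we give a short, elementary proof that needs neither. We show that one potential function decreases at descent steps and null steps alike, and that it controls all four errors. Both rates then follow from one scalar recursion. The bounds hold at every later iterate, for a smaller penalty parameter, and without Slater's condition or compact solution sets. We also show that a feasibility condition on the initial point, implicit in the original proof, cannot be omitted.**

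## I. Introduction

Semidefinite programs (SDPs) optimize a linear cost over an affine section of the positive semidefinite (PSD) cone. A primal-dual pair reads

$$\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\ \ X\succeq0, \tag{1}$$

$$\max_{y\in\mathbb R^m}\ b^{\mathsf T}y\quad\text{subject to}\quad C-\mathcal A^*(y)\succeq0, \tag{2}$$

where $C,A_1,\dots,A_m\in\mathbb S^n$, $b\in\mathbb R^m$, $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, and $\mathcal A^*(y)=\sum_i y_iA_i$. Such problems are common in control and combinatorial optimization [1]. For sparse data, chordal decomposition trades the large PSD constraint for several small ones; see the survey [2].

The spectral bundle method was introduced in [3]. Its primal-dual convergence rates were obtained in [4], and a version for the primal SDP appeared in [5]. Mojtahedi, Liao, and Zheng [6] combined the method with chordal decomposition. Their main result [6, Theorem 2] gives the rate $\mathcal O(1/\epsilon^3)$ in general and $\mathcal O(1/\epsilon)$ under strict complementarity.

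The proofs in [4]–[6] have three parts. The cost gap is bounded by the complexity theory of proximal bundle methods [7]–[9]. Quadratic growth is taken from Sturm's error bound [10]. Further estimates convert the cost gap into the other errors at descent steps. The first part is itself a nested argument: one counts the descent steps, bounds each run of null steps, and sums over the runs. The recent analyses [11], [12] keep this structure. For the second part, more elementary proofs are now available [13], [14].

In this paper, we replace the nested count and the conversion by a single potential function. Its decrease comes from two known one-step estimates. The null-step estimate is classical [7], [9], and can be read as a Frank–Wolfe step [15]. The descent-step estimate appears, in a slightly different form, in [12, Proposition 4.1]. Our observation is that a fixed multiple of the cost gap absorbs the loss in the second estimate, so that no steps need to be counted. Sums of two gaps have served as potentials for augmented Lagrangian methods without a descent test [16], [17], but we know of no such proof for the rates considered here. We also prove quadratic growth directly, so no cited result enters the proof.

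Section II fixes the setting, and Section III treats the exact penalty. Section IV recalls the algorithm and states the theorem, which we prove in Section V. Section VI concludes. Two linear-algebra proofs are given in the Appendix.

## II. Preliminaries

This section recalls the decomposed SDPs and lists our assumptions. All matrix norms are Frobenius norms, and $\mathcal X_0:=\{X\in\mathbb S^n\mid\mathcal A(X)=b\}$.

### A. Chordal decomposition

Let $\mathcal C_1,\dots,\mathcal C_p\subseteq\{1,\dots,n\}$. We write $\mathcal E_k(X)$ for the principal submatrix of $X$ indexed by $\mathcal C_k$. The adjoint $\mathcal E_k^*$ pads a matrix with zeros, and so preserves norms. Consider

$$\min_{X\in\mathcal X_0}\ \langle C,X\rangle\quad\text{subject to}\quad\mathcal E_k(X)\succeq0,\ \ k=1,\dots,p, \tag{3}$$

$$\max_{y,\ Y_k\succeq0}\ b^{\mathsf T}y\quad\text{subject to}\quad C-\mathcal A^*(y)=\sum_{k=1}^p\mathcal E_k^*(Y_k). \tag{4}$$

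If the $\mathcal C_k$ are the maximal cliques of a chordal sparsity pattern of the data, these problems are equivalent to (1) and (2); see [2]. Our analysis applies to (3) and (4) with arbitrary index sets.

### B. Assumptions

*Assumption 1:* $A_1,\dots,A_m$ are linearly independent.

*Assumption 2 (strong duality):* Problems (3) and (4) have optimal solutions $X^\star$ and $(y^\star,\{Y_k^\star\})$ with $\langle C,X^\star\rangle=b^{\mathsf T}y^\star=:G^\star$.

We fix one such pair and denote the solution set of (3) by $\mathcal P^\star$.

*Definition 1 (strict complementarity):* The pair is *strictly complementary* if $\operatorname{rank}\mathcal E_k(X^\star)+\operatorname{rank}Y_k^\star=|\mathcal C_k|$ for all $k$.

## III. Exact Penalization and Quadratic Growth

This section derives the properties of the penalized cost from one identity.

### A. An identity for the penalized cost

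Let $\mathcal W_k:=\{W\in\mathbb S^{|\mathcal C_k|}\mid W\succeq0,\ \operatorname{tr}W\le1\}$. The violation of the $k$th PSD constraint is

$$\nu_k(X):=\max\{0,\lambda_{\max}(-\mathcal E_k(X))\}=\max_{W\in\mathcal W_k}\langle W,-\mathcal E_k(X)\rangle. \tag{5}$$

The method minimizes $G(X):=\langle C,X\rangle+\rho\sum_k\nu_k(X)$ over $\mathcal X_0$. We require

$$\delta:=\rho-\max_k\operatorname{tr}Y_k^\star>0. \tag{6}$$

For $X\in\mathcal X_0$, dual feasibility gives $\langle C,X\rangle-G^\star=\sum_k\langle Y_k^\star,\mathcal E_k(X)\rangle$. With $N_k(X):=\mathcal E_k(X)+\nu_k(X)I\succeq0$, this becomes

$$G(X)-G^\star=\sum_k\langle Y_k^\star,N_k(X)\rangle+\sum_k(\rho-\operatorname{tr}Y_k^\star)\,\nu_k(X). \tag{7}$$

Every term on the right is nonnegative, and hence

$$G(X)-G^\star\ge\delta\sum_k\nu_k(X)\ge0,\qquad X\in\mathcal X_0. \tag{8}$$

Note also that $G=G^\star$ on $\mathcal P^\star$.

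### B. Quadratic growth

The next lemma is needed only for the faster rate. It is a block version of a known result [10], [13], [14]; the threshold (6) for one block appears in [14]. Appendix A deduces it from (7).

*Lemma 1 (quadratic growth):* Suppose that Assumption 2 and (6) hold for a strictly complementary pair. For every bounded set $\mathcal B\subseteq\mathcal X_0$, there is $\kappa>0$ such that

$$\operatorname{dist}^2(X,\mathcal P^\star)\le\kappa\,(G(X)-G^\star),\qquad X\in\mathcal B.$$

## IV. The Spectral Bundle Method

This section restates the algorithm of [6] in terms of the Lagrangian and gives its convergence guarantees.

### A. The lower-approximation model

A *multiplier* is a tuple $u=(y,W_1,\dots,W_p)$ with $y\in\mathbb R^m$ and $W_k\in\mathcal W_k$. Its dual residual and Lagrangian are

$$R(u):=C-\mathcal A^*(y)-\rho\sum_k\mathcal E_k^*(W_k),$$

$$L(X,u):=b^{\mathsf T}y+\langle R(u),X\rangle=\langle C,X\rangle+y^{\mathsf T}(b-\mathcal A(X))-\rho\sum_k\langle W_k,\mathcal E_k(X)\rangle.$$

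Fix integers $r_{\rm p}\ge0$ and $r_{\rm c}\ge1$ with $r:=r_{\rm p}+r_{\rm c}\le\min_k|\mathcal C_k|$. At iteration $t$, the method stores matrices $P_{t,k}\in\mathbb R^{|\mathcal C_k|\times r}$ with orthonormal columns and matrices $\bar W_{t,k}\succeq0$ of unit trace. They define the compact convex sets

$$\hat{\mathcal W}_{t,k}:=\{\gamma\bar W_{t,k}+P_{t,k}SP_{t,k}^{\mathsf T}\mid\gamma\ge0,\ S\succeq0,\ \gamma+\operatorname{tr}S\le1\}\subseteq\mathcal W_k.$$

Put $\mathcal U_t:=\mathbb R^m\times\prod_k\hat{\mathcal W}_{t,k}$. The model is

$$\hat G_t(X):=\max_{u\in\mathcal U_t}L(X,u)\le G(X),\qquad X\in\mathcal X_0, \tag{9}$$

where the inequality follows from (5).

### B. The algorithm

**Algorithm 1** ([6]). Choose $\alpha>0$, $\beta\in(0,1)$, a reference point $\Omega_0$, and any $P_{0,k},\bar W_{0,k}$ as above. For $t=0,1,\dots$, perform three steps.

*Master problem:* Compute the candidate and its multiplier,

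$$X_{t+1}=\operatorname*{argmin}_{X\in\mathcal X_0}\ \hat G_t(X)+\frac\alpha2\|X-\Omega_t\|^2, \tag{10}$$

$$u_t=(y_t,\{W_{t,k}\})\in\operatorname*{argmax}_{u\in\mathcal U_t}\ L(\Omega_t,u)-\frac1{2\alpha}\|R(u)\|^2. \tag{11}$$

These are problems (16) and (20) of [6], where the solutions carry a star.

*Reference point:* Let $v_t:=G(\Omega_t)-\hat G_t(X_{t+1})$ be the predicted decrease. If

$$G(\Omega_t)-G(X_{t+1})\ge\beta v_t, \tag{12}$$

set $\Omega_{t+1}=X_{t+1}$ (*descent step*). Otherwise set $\Omega_{t+1}=\Omega_t$ (*null step*).

*Model:* For each $k$, write $W_{t,k}=\gamma\bar W_{t,k}+P_{t,k}SP_{t,k}^{\mathsf T}$ as in the definition of $\hat{\mathcal W}_{t,k}$. Take an eigendecomposition $S=Q_1\Sigma_1Q_1^{\mathsf T}+Q_2\Sigma_2Q_2^{\mathsf T}$, where $\Sigma_1$ holds the $r_{\rm p}$ largest eigenvalues. Let $V$ hold the top $r_{\rm c}$ eigenvectors of $-\mathcal E_k(X_{t+1})$, and set

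$$P_{t+1,k}=\operatorname{orth}([V,\ P_{t,k}Q_1]),\qquad\bar W_{t+1,k}=\frac{\gamma\bar W_{t,k}+P_{t,k}Q_2\Sigma_2Q_2^{\mathsf T}P_{t,k}^{\mathsf T}}{\gamma+\operatorname{tr}\Sigma_2}. \tag{13}$$

Here orth returns $r$ orthonormal columns whose span contains the given columns. If the denominator is zero, so is the numerator, and $\bar W_{t,k}$ is kept.

We analyze the whole sequence of iterates. The stopping test is discussed in Remark 2.

### C. Properties of one iteration

Define the gap function

$$\Gamma(X,u):=G(X)-L(X,u)+\frac1{2\alpha}\|R(u)\|^2.$$

Problem (11) says that $u_t$ minimizes $\Gamma(\Omega_t,\cdot)$ over $\mathcal U_t$. We write $w_t:=\Gamma(\Omega_t,u_t)$ and $R_t:=R(u_t)$. The following standard facts (cf. [3]–[6]) are proved in Appendix B.

*Proposition 1:* Under Assumption 1, problem (11) has a solution, and the following hold.

(a) $X_{t+1}=\Omega_t-R_t/\alpha$ and $L(X_{t+1},u_t)=\hat G_t(X_{t+1})$.

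(b) For every multiplier $u$ and $\theta\in[0,1]$,

$$\Gamma(\Omega_t,u_t+\theta(u-u_t))=w_t-\theta\big(L(X_{t+1},u)-L(X_{t+1},u_t)\big)+\frac{\theta^2}{2\alpha}\|R(u)-R_t\|^2. \tag{14}$$

(c) $\mathcal U_{t+1}$ contains $u_t$ and a multiplier $u_t'=(y_t,\{W_k'\})$ with $L(X_{t+1},u_t')=G(X_{t+1})$.

### D. Convergence guarantees

*Theorem 1:* Suppose that Assumptions 1 and 2 and condition (6) hold. Run Algorithm 1 with any $\alpha>0$, $\beta\in(0,1)$, $r_{\rm p}\ge0$, $r_{\rm c}\ge1$, any initial model, and any $\Omega_0\in\mathcal X_0$. There is a constant $M$ such that, for all $\epsilon>0$ and all $t\ge M/\epsilon^3$,

$$G(\Omega_t)-G(X^\star)\le\epsilon, \tag{15a}$$

$$\Big\|\rho\sum_k\mathcal E_k^*(W_{t,k})-C+\mathcal A^*(y_t)\Big\|^2\le\epsilon,\qquad W_{t,k}\succeq0, \tag{15b}$$

$$\lambda_{\min}(\mathcal E_k(\Omega_t))\ge-\epsilon,\qquad k=1,\dots,p, \tag{15c}$$

$$|\langle C,\Omega_t\rangle-b^{\mathsf T}y_t|\le\sqrt\epsilon. \tag{15d}$$

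If the optimal pair is strictly complementary, $M/\epsilon^3$ can be replaced by $M/\epsilon$. For $\Omega_0\in\mathbb S^n\setminus\mathcal X_0$, the same holds with iterations counted from the first accepted candidate.

In [6, Theorem 2], both problems are assumed strictly feasible with compact solution sets, and $\rho>2\mathcal D_{\mathcal Y^\star}+1$, where $\mathcal D_{\mathcal Y^\star}$ is the largest trace of a block of a dual solution. Those hypotheses imply Assumption 2, and they give (6) for every optimal pair. Theorem 1 therefore contains that result, with one necessary clarification.

*Remark 1 (initial point):* The statement in [6] allows any $\Omega_0\in\mathbb S^n$, but its proof uses $\mathcal A(\Omega_t)=b$. From an infeasible start, no candidate need ever be accepted, and the conclusion can fail. Take $n=m=p=1$, $C=A_1=b=1$, and $\rho=2$. Then $Y_1^\star=0$, all hypotheses of [6] hold, and $G(X)=|X|$. From $\Omega_0=-1/2$, every candidate equals $1$, and (12) reads $-1/2\ge-\beta/2$, which is false. Thus (15c) never holds for $\epsilon<1/2$. Accepting the first candidate without a test (cf. [5]) removes this obstruction. Theorem 1 then covers every $\Omega_0\in\mathbb S^n$ at the cost of one iteration.

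## V. A Proof by a Single Potential

Every candidate lies in $\mathcal X_0$ and the initial model is arbitrary, so the last sentence of Theorem 1 follows from the rest by shifting the index. We thus assume that $\Omega_0\in\mathcal X_0$, and hence that all $\Omega_t\in\mathcal X_0$.

### A. Decrease of the potential

Let $\Delta_t:=G(\Omega_t)-G^\star$ and $e_t:=G(\Omega_t)-L(\Omega_t,u_t)$. Both are nonnegative, by (8) and (9). The definition of $w_t$ and Proposition 1(a) give

$$w_t=e_t+\frac{\|R_t\|^2}{2\alpha},\qquad v_t=e_t+\frac{\|R_t\|^2}{\alpha},\qquad\text{so}\quad0\le w_t\le v_t\le2w_t. \tag{16}$$

Our potential is

$$\Phi_t:=w_t+\Delta_t/\beta.$$

*Lemma 2:* Let $K:=\max\{2\Phi_0,\ 4p^2\rho^2/\alpha\}$ and $c:=\beta(1-\beta)^2/(2K)$. For every $t\ge0$, we have $v_t\le K$ and

$$\Phi_{t+1}\le\Phi_t-c\,v_t^2.$$

*Proof.* By induction we may assume $\Phi_t\le\Phi_0$, so that $v_t\le2\Phi_t\le K$. By Proposition 1(a), the test (12) is equivalent to

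$$G(X_{t+1})-L(X_{t+1},u_t)\le(1-\beta)v_t. \tag{17}$$

In both cases we bound $w_{t+1}=\min_{u\in\mathcal U_{t+1}}\Gamma(\Omega_{t+1},u)$ by trying one multiplier from Proposition 1(c).

At a descent step, try $u_t$. By (17) and (16),

$$w_{t+1}\le\Gamma(X_{t+1},u_t)\le(1-\beta)v_t+w_t.$$

By (12), $\Delta_{t+1}/\beta\le\Delta_t/\beta-v_t$. Adding the two gives $\Phi_{t+1}\le\Phi_t-\beta v_t\le\Phi_t-cv_t^2$.

At a null step, try $u_t+\theta(u_t'-u_t)$ with $\theta=(1-\beta)v_t/K\in[0,1]$. Matrices in $\mathcal W_k$ have norm at most one, so $\|R(u_t')-R_t\|^2\le(2p\rho)^2\le\alpha K$. Since (17) fails, (14) gives

$$w_{t+1}\le w_t-\theta(1-\beta)v_t+\frac{K\theta^2}2=w_t-\frac{(1-\beta)^2v_t^2}{2K}.$$

As $\Delta_{t+1}=\Delta_t$, the claim follows. ∎

### B. Proof of Theorem 1

For every $X\in\mathcal P^\star$, (9) gives $L(X,u_t)\le G^\star$, that is,

$$\Delta_t\le e_t+\langle R_t,\Omega_t-X\rangle. \tag{18}$$

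*The reference points are bounded.* This step is standard [18, Chapter 7]. At a descent step, (18), (16), and (12) give

$$\frac\alpha2\big(\|\Omega_{t+1}-X^\star\|^2-\|\Omega_t-X^\star\|^2\big)=\langle R_t,X^\star-\Omega_t\rangle+\frac{\|R_t\|^2}{2\alpha}\le w_t\le\frac{\Delta_t-\Delta_{t+1}}\beta.$$

At a null step, the two outer expressions vanish. Summing, we obtain $\|\Omega_t-X^\star\|^2\le D^2:=\|\Omega_0-X^\star\|^2+2\Delta_0/(\alpha\beta)$.

*The potential decays.* Take $X$ in (18) nearest to $\Omega_t$. By (16),

$$\Delta_t\le v_t+\sqrt{\alpha v_t}\,\operatorname{dist}(\Omega_t,\mathcal P^\star).$$

The distance is at most $D$. Under strict complementarity, Lemma 1 also bounds the last term by $\sqrt{\alpha\kappa v_t\Delta_t}\le(\alpha\kappa v_t+\Delta_t)/2$, so that $\Delta_t\le(2+\alpha\kappa)v_t$. Since $\beta\Phi_t\le v_t+\Delta_t$ and $v_t\le K$, the general and the strictly complementary cases give, respectively,

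$$\beta\Phi_t\le(2\sqrt K+D\sqrt\alpha)\sqrt{v_t}\qquad\text{and}\qquad\beta\Phi_t\le(3+\alpha\kappa)v_t. \tag{19}$$

Lemma 2 now yields a constant $a>0$ with

$$\Phi_{t+1}\le\Phi_t-a\Phi_t^{q+1},$$

where $q=3$ in general and $q=1$ under strict complementarity. As long as $\Phi_{t+1}>0$, convexity of $x\mapsto x^{-q}$ gives

$$\Phi_{t+1}^{-q}\ge\Phi_t^{-q}+q\Phi_t^{-q-1}(\Phi_t-\Phi_{t+1})\ge\Phi_t^{-q}+qa.$$

Therefore $\Phi_t\le(qat)^{-1/q}$ for all $t\ge1$.

*The potential controls the errors.* We have $W_{t,k}\succeq0$ by construction. By (16) and (8),

$$\Delta_t\le\Phi_t,\qquad e_t\le\Phi_t,\qquad\|R_t\|^2\le2\alpha\Phi_t,\qquad\sum_k\nu_k(\Omega_t)\le\Phi_t/\delta.$$

The definitions of $G$, $L$, and $e_t$ give

$$\langle C,\Omega_t\rangle-b^{\mathsf T}y_t=e_t-\rho\sum_k\nu_k(\Omega_t)+\langle R_t,\Omega_t\rangle.$$

This is $\mathcal O(\sqrt{\Phi_t})$ in absolute value, because $\Phi_t\le\Phi_0$ and $\|\Omega_t\|\le\|X^\star\|+D$. Hence there is a constant $M_0$, independent of $t$ and $\epsilon$, such that (15) holds whenever $M_0\Phi_t\le\epsilon$. This is the case for all $t\ge M_0^q/(qa\epsilon^q)$. ∎

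*Remark 2 (stopping test):* The algorithm in [6] stops once $v_t$ is at most a tolerance $\tau$. By (19), the final iterate satisfies (15) if $\tau$ is a small enough constant times $\epsilon^2$, or times $\epsilon$ under strict complementarity. Summing Lemma 2 gives $\min_{T\le t<2T}v_t^2\le\Phi_T/(cT)=\mathcal O(T^{-1-1/q})$. These tolerances are therefore met within $\mathcal O(1/\epsilon^3)$ and $\mathcal O(1/\epsilon)$ iterations, respectively.

### C. Comparison with earlier proofs

Table I lists what replaces each ingredient of the original proof. The main saving is in the first two rows, and it remains if the newer results [11], [13], [14] are substituted into that proof.

TABLE I: Ingredients of the proof in [6] and their replacements.

| Earlier ingredient | Replacement |
|---|---|
| Nested count of descent and null steps [7], [9], with constraints as in [5] | Lemma 2 and one recursion |
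| Conversion of the cost gap into dual errors at descent steps | $\Phi_t$ contains the dual residual at every step |
| Exact penalty theorem and subdifferential of $\lambda_{\max}$ | Identity (7) |
| Minimax theorem for the master problem | Identity (14), which also handles null steps |
| Error bound through the singularity degree [10] | One projection and one convex combination |

Lemma 2 uses the fact that $u_t$ stays in the model after descent steps as well as null steps. Algorithm 1 has this property, whereas the general theorems in [9], [11] also cover methods that discard $u_t$ after a descent step. We have not tried to match their dependence on $\alpha$ and $\beta$.

## VI. Conclusions

We have given a self-contained proof of the $\mathcal O(1/\epsilon^3)$ and $\mathcal O(1/\epsilon)$ rates of the spectral bundle method for sparse SDPs. The potential $w_t+\Delta_t/\beta$ decreases at every iteration and controls all primal and dual errors. Strict complementarity enters only by improving the exponent in (19).

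## Appendix

### A. Proof of Lemma 1

We project onto the complementarity equations, in the spirit of [13]. We then restore positivity by mixing with $X^\star$, a usual device for error bounds under Slater-type conditions (cf. [19]).

Let $X\in\mathcal B$, $\Delta:=G(X)-G^\star$, $N_k:=N_k(X)$, and $Y_k:=Y_k^\star$. The constants in $\mathcal O(\cdot)$ below do not depend on $X$. Both $\Delta$ and $N_k$ are bounded on $\mathcal B$; in particular, $\Delta=\mathcal O(\sqrt\Delta)$. By (7), we have $\nu_k(X)\le\Delta/\delta$ and $\|Y_k^{1/2}N_k^{1/2}\|^2=\langle Y_k,N_k\rangle\le\Delta$. Hence

$$Y_k\mathcal E_k(X)=Y_k^{1/2}\big(Y_k^{1/2}N_k^{1/2}\big)N_k^{1/2}-\nu_k(X)Y_k=\mathcal O(\sqrt\Delta).$$

Thus $X$ has residual $\mathcal O(\sqrt\Delta)$ in the fixed linear system

$$\mathcal A(Z)=b,\qquad Y_k\mathcal E_k(Z)=0\quad(k=1,\dots,p),\qquad Z\in\mathbb S^n. \tag{20}$$

The same computation at $X^\star$, where $\Delta=0$, shows that $X^\star$ solves (20). The system is therefore consistent, and applying its pseudoinverse to the residual gives a solution $Z$ with $\|Z-X\|=\mathcal O(\sqrt\Delta)$. Consequently,

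$$\mathcal E_k(Z)\succeq-\eta I,\qquad\eta:=\max_k\nu_k(X)+\|Z-X\|=\mathcal O(\sqrt\Delta).$$

Let $\sigma>0$ be a lower bound for all positive eigenvalues of the matrices $\mathcal E_k(X^\star)$. By (20), the symmetric matrices $\mathcal E_k(Z)$ and $\mathcal E_k(X^\star)$ have their ranges in $\ker Y_k$. By strict complementarity, the range of $\mathcal E_k(X^\star)$ is all of $\ker Y_k$, so $\mathcal E_k(X^\star)\succeq\sigma I$ on that subspace. It follows that $\sigma\mathcal E_k(Z)+\eta\mathcal E_k(X^\star)\succeq0$.

The point $\bar X:=(\sigma Z+\eta X^\star)/(\sigma+\eta)$ is therefore feasible for (3). It also solves (20), so it is optimal by (7). Finally, since $Z$ is bounded,

$$\operatorname{dist}(X,\mathcal P^\star)\le\|X-\bar X\|\le\|X-Z\|+\frac\eta\sigma\|Z-X^\star\|=\mathcal O(\sqrt\Delta).\qquad∎$$

### B. Proof of Proposition 1

The sets $\hat{\mathcal W}_{t,k}$ are compact and $\mathcal A^*$ is injective. Hence $\Gamma(\Omega_t,\cdot)$ is coercive on $\mathcal U_t$ and has a minimizer $u_t$.

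*Parts (a) and (b).* Put $Z:=\Omega_t-R_t/\alpha$, so that $L(Z,u)=L(\Omega_t,u)-\langle R(u),R_t\rangle/\alpha$. Both $L$ and $R$ are affine in $u$, and expanding the square in $\Gamma$ gives (14) with $Z$ in place of $X_{t+1}$.

For $u\in\mathcal U_t$, the left side of this identity is at least $w_t$. Letting $\theta\downarrow0$ shows that $u_t$ maximizes $L(Z,\cdot)$ over $\mathcal U_t$. Since $y$ is unconstrained, this forces $\mathcal A(Z)=b$, and then $L(Z,u_t)=\hat G_t(Z)$.

On $\mathcal X_0$, the function $L(X,u_t)+\frac\alpha2\|X-\Omega_t\|^2$ lies below the objective of (10). Its unique minimizer is $Z$, where the two functions agree. Thus $X_{t+1}=Z$.

*Part (c).* By (13),

$$W_{t,k}=(\gamma+\operatorname{tr}\Sigma_2)\bar W_{t+1,k}+P_{t,k}Q_1\Sigma_1Q_1^{\mathsf T}P_{t,k}^{\mathsf T}.$$

The last term is PSD, and its range lies in that of $P_{t+1,k}$. It therefore equals $P_{t+1,k}S'P_{t+1,k}^{\mathsf T}$ for some $S'\succeq0$ with $\operatorname{tr}S'=\operatorname{tr}\Sigma_1$. Since $\gamma+\operatorname{tr}\Sigma_2+\operatorname{tr}\Sigma_1\le1$, we get $u_t\in\mathcal U_{t+1}$.

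As $r_{\rm c}\ge1$, the range of $P_{t+1,k}$ also contains a unit top eigenvector $z$ of $-\mathcal E_k(X_{t+1})$. So $\hat{\mathcal W}_{t+1,k}$ contains $0$ and $zz^{\mathsf T}$, one of which attains the maximum in (5) at $X_{t+1}$. Taking it as $W_k'$ gives $L(X_{t+1},u_t')=G(X_{t+1})$. ∎
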